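# A SHORT PROOF OF THE RATE OF CONVERGENCE OF SPSA UNDER QUANTIZATION ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Gerencsér and Vágó [8] that SPSA with resetting, driven by noisy quantized function values, converges with rate $O(k^{-\beta/2})$ in every $L_q$-norm, $1\le q<\infty$. The assumptions are a $C^3$ averaged cost function, i.i.d. noise with finite moments, a large enough gain, and a stable associated ODE whose trajectory from the resetting point stays inside the truncation domain. The proof uses one explicit Lyapunov function, built so that resetting needs no probabilistic analysis. The gain condition is misprinted in [8] and the moment condition is left implicit; we show that both have to be supplied.

*Keywords:* SPSA, quantized measurements, resetting, Lyapunov function, convergence of moments

## 1 Introduction

Let $L$ be a function on an open set $D\subset\mathbb R^p$, minimized at $\theta^*$. Gerencsér and Vágó [8] studied how to find $\theta^*$ when the only available data are

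$$M(k,\theta)=Q(L(\theta)+e_k). \tag{1}$$

Here $(e_k)$ is an i.i.d. noise sequence with unknown law, and $Q$ rounds to the nearest multiple of $h>0$, so that $|Q(y)-y|\le h/2$. The mean of a measurement is

$$\bar L(\theta)=\mu(L(\theta)),\qquad \mu(y)=\mathrm E\,Q(y+e_1). \tag{2}$$

Since $\mu$ is nondecreasing, $\theta^*$ also minimizes $\bar L$. The main theorem of [8] bounds all moments of the error of Spall's simultaneous perturbation stochastic approximation (SPSA) method [15] for this problem. The estimator is reset to its initial value whenever it leaves a compact set.

The proof in [8] modifies the stochastic averaging argument of [5]. Suprema of stopped noise sums over geometrically growing time intervals are estimated by the inequalities of Doob and Burkholder, and the remaining work is left to [5]. We know of no other proof.

More direct arguments exist for related algorithms. The $L_q$-rates of [4, 10] require the mean field to satisfy $\langle\theta-\theta^*,G(\theta)\rangle\ge\mathrm{const}\cdot|\theta-\theta^*|^2$ throughout the domain, which stability of the ODE does not imply. Lyapunov functions give almost sure results in [11, 16], and moment bounds for a noise-free, one-measurement form of SPSA in [12]. These results do not cover resetting, which is a jump of order one and may move the estimator away from $\theta^*$.

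We remove this difficulty by the choice of the Lyapunov function. We take the finite-horizon integral of Corless and Glielmo [3], used for stochastic approximation in [16], and add to its integrand a penalty that vanishes along the trajectory of the resetting point. The function is then larger on the boundary of the truncation domain than at the resetting point. Consequently its Taylor upper bound remains valid after resetting, and the theorem follows from an estimate for a single step. No stopping times, time blocks, martingale inequalities or comparisons of sample paths with the ODE are needed.

The ingredients have precedents. An inequality between the values of a Lyapunov function at the resetting point and on a boundary is a *hypothesis* in Chen's theory of expanding truncations [1]. Lyapunov functions that also act as barriers are constructed for deterministic systems in [13], and by means of a running cost in [14]. Our bias calculation is that of [15], one-step moment recursions are standard (cf. [10]), and the last step is a case of Chung's lemma [2]. The contribution is the construction in Lemma 1, which gives the resetting inequality without any loss in the decay exponent. Beyond calculus and elementary probability, the proof uses only the smooth dependence of ODE solutions on initial values.

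## 2 The SPSA method

Let $a,c>0$, $0<\gamma<1/2$ and $c_k=c/k^\gamma$. At time $k$ a random vector $\Delta_k=(\Delta_{k1},\dots,\Delta_{kp})^T$ is drawn, and $\Delta_k^{-1}$ denotes the vector of the reciprocals of its components. The two measurements and the gradient estimate are

$$M_k^+(\theta)=Q(L(\theta+c_k\Delta_k)+e_{2k-1}),\qquad M_k^-(\theta)=Q(L(\theta-c_k\Delta_k)+e_{2k}),$$

$$H(k,\theta)=\frac{M_k^+(\theta)-M_k^-(\theta)}{2c_k}\,\Delta_k^{-1}.$$

Fix a compact truncation domain $D_0\subset D$ and a point $\hat\theta_0\in D_0$. As in [8], the points of measurement are understood to lie in $D$; this is automatic for large $k$. Put $R(z)=z$ for $z\in D_0$ and $R(z)=\hat\theta_0$ otherwise. The algorithm is

$$\hat\theta_k=R\Big(\hat\theta_{k-1}-\frac ak\,H(k,\hat\theta_{k-1})\Big),\qquad k\ge1. \tag{3}$$

**Condition 1.** $L$ is continuous and $\bar L$ is three times continuously differentiable in $D$.

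**Condition 2.** The $\Delta_{ki}$ are i.i.d., symmetric, bounded, nonzero and independent of the i.i.d. sequence $(e_k)$. All moments of $e_1$ and of $1/\Delta_{11}$ are finite.

The smoothness of $\bar L$ is also part of the setting of [8], and the usual Bernoulli perturbations $\Delta_{ki}=\pm1$ are covered.

Let $G=a\nabla\bar L$. In logarithmic time the associated ODE is

$$\dot y_t=-G(y_t),\qquad y_0=x. \tag{4}$$

Denote its solution by $y_t(x)$. Since $G$ is $C^2$, the map $(t,x)\mapsto y_t(x)$ has an open domain and is $C^2$ there [9, Chapter V].

**Condition 3.** (i) For every $x\in D_0$ the solution $y_t(x)$ exists in $D$ for all $t\ge0$ and tends to $\theta^*$. (ii) The points $\theta^*$ and $y_t(\hat\theta_0)$, $t\ge0$, lie in the interior of $D_0$.

In [8] the stability hypothesis is given only by reference to Condition 2.4 of [5], whose printed wording we have not been able to consult. Condition 3 is a weakening of Gerencsér's stability condition for the same resetting rule in [6], as reproduced in [7, Condition 1.5]. We omit its bound on $\partial y_t/\partial x$ and its convexity requirements. Trajectories other than that of $\hat\theta_0$ may leave $D_0$.

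## 3 The main result

**Theorem 1.** *Let $\beta=\min(4\gamma,1-2\gamma)$, and let $\alpha$ be the smallest eigenvalue of $\nabla^2\bar L(\theta^*)$. If Conditions 1–3 hold and $a\alpha>\beta/2$, then for every $1\le q<\infty$*

$$\big(\mathrm E|\hat\theta_k-\theta^*|^q\big)^{1/q}=O(k^{-\beta/2}).$$

In the notation of [8], this is $\hat\theta_k-\theta^*=O_M(k^{-\beta/2})$. The statement printed there has "$\alpha>\beta/2$" and the Hessian of $L$. Section 4 of the same paper identifies the intended condition as $a\alpha>\beta/2$ for the Hessian of $\bar L$, as above. The moments of the noise are used tacitly in [8], in Burkholder's inequality. We show in Section 4 that the theorem is false without the factor $a$ or without these moments.

We may assume that $\theta^*=0$ and, by Jensen's inequality, that $q\ge2$. Fix $\rho$ with $\beta/2<\rho<a\alpha$. Constants $C$ may change from line to line, but do not depend on $k,t,x,u$.

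**Lemma 1.** *There is a $C^2$ function $V$ on a neighbourhood of $D_0$ such that for all $x\in D_0$ and $u\in\mathbb R^p$*

$$|x|^q\le CV(x),\qquad |\nabla V(x)|\le C|x|^{q-1}, \tag{5}$$

$$\langle\nabla V(x),G(x)\rangle\ge q\rho\,V(x), \tag{6}$$

$$V(R(x+u))\le V(x)+\langle\nabla V(x),u\rangle+C\big(|x|^{q-2}|u|^2+|u|^q\big). \tag{7}$$

*Proof.* Take $\rho<\sigma<a\alpha$. On a small open ball $B$ centred at $0$, with closure in $D$, we have $\langle y,G(y)\rangle\ge\sigma|y|^2$. Thus a solution that enters $B$ stays there and decays at rate $\sigma$. The open sets $\{x:y_t(x)\in B\}$ increase with $t$ and cover $D_0$, so one of them contains a compact neighbourhood $D_1$ of $D_0$. The solutions from $D_1$ therefore enter $B$ by a common time. In particular they stay in a compact subset of $D$, on which $|G(y)|\le\Lambda|y|$ for some $\Lambda$. Hence

$$e^{-\Lambda t}|x|\le|y_t(x)|\le Ce^{-\sigma t}|x|,\qquad x\in D_1,\ t\ge0. \tag{8}$$

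By Condition 3, the set $\Gamma=\{y_t(\hat\theta_0):t\ge0\}\cup\{0\}$ is compact and disjoint from $\partial D_0$. Choose a smooth $\chi\ge0$ on $\mathbb R^p$ that vanishes near $\Gamma$ and equals $1$ on $\partial D_0$. By (8) there is $T>0$ such that

$$e^{\rho T}|y_T(x)|\le|x|\quad\text{and}\quad\chi(y_T(x))=0,\qquad x\in D_0. \tag{9}$$

For $K>0$ define

$$V(x)=\int_0^T e^{q\rho t}\,w(y_t(x))\,dt,\qquad w(y)=|y|^q+K\chi(y). \tag{10}$$

The value $V(\hat\theta_0)$ does not depend on $K$. On the compact set $\partial D_0$ the coefficient of $K$ in $V$ is continuous, and it is positive because its integrand equals $1$ at $t=0$. So we can fix $K$ such that

$$V>V(\hat\theta_0)\quad\text{on }\partial D_0. \tag{11}$$

*Proof of (5).* The first inequality follows from the lower bound in (8). Since $\chi$ vanishes near $0$, on bounded sets we have $|\nabla^jw(y)|\le C|y|^{q-j}$ for $j=1,2$. The first two $x$-derivatives of $y_t(x)$ are bounded on $[0,T]\times D_1$. So the chain rule and (8) give

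$$|\nabla V(x)|\le C|x|^{q-1},\qquad|\nabla^2V(x)|\le C|x|^{q-2},\qquad x\in D_1. \tag{12}$$

*Proof of (6).* Differentiating $V(y_s(x))=e^{-q\rho s}\int_s^{T+s}e^{q\rho t}w(y_t(x))\,dt$ at $s=0$ gives

$$\langle\nabla V(x),G(x)\rangle=q\rho V(x)+w(x)-e^{q\rho T}w(y_T(x)).$$

By (9), $e^{q\rho T}w(y_T(x))\le|x|^q\le w(x)$.

*Proof of (7).* Choose $\delta>0$ so that $D_1$ contains the closed $\delta$-neighbourhood of $D_0$, and (11) persists within distance $\delta$ of $\partial D_0$.

Let $|u|\le\delta$. If $x+u\notin D_0$, then the segment from $x$ to $x+u$ meets $\partial D_0$, and so $V(\hat\theta_0)<V(x+u)$. Whether or not resetting occurs, we thus have

$$V(R(x+u))\le V(x+u).$$

Now Taylor's formula gives (7), since by (12) its remainder is at most $C(|x|+|u|)^{q-2}|u|^2$.

Let $|u|>\delta$. As $V$ and $\nabla V$ are bounded on $D_0$,

$$V(R(x+u))-V(x)-\langle\nabla V(x),u\rangle\le C(1+|u|)\le C|u|^q.\qquad\square$$

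Write $u_k(x)=-(a/k)H(k,x)$ for the step proposed from $x$, and $r_k=k^{-\beta/2}$ for the claimed rate.

**Lemma 2.** *For all large $k$, uniformly in $x\in D_0$,*

$$\Big|\mathrm Eu_k(x)+\frac{G(x)}k\Big|\le\frac{Cr_k}k,\qquad \mathrm E|u_k(x)|^m\le\frac{Cr_k^m}k\quad(m=2,q). \tag{13}$$

*Proof.* For large $k$ the segments joining the points $x\pm c_k\Delta_k$ lie in $D_1$. By (2) and Taylor's formula,

$$\mathrm E\big[M_k^+(x)-M_k^-(x)\mid\Delta_k\big]=\bar L(x+c_k\Delta_k)-\bar L(x-c_k\Delta_k)=2c_k\langle\nabla\bar L(x),\Delta_k\rangle+O(c_k^3).$$

Since $\mathrm E(\Delta_{kj}/\Delta_{ki})=0$ for $j\ne i$, it follows that $\mathrm EH(k,x)=\nabla\bar L(x)+O(c_k^2)$. As $\beta\le4\gamma$, we have $c_k^2\le Cr_k$, which gives the first bound.

Since $L$ is bounded on $D_1$ and $|Q(y)-y|\le h/2$,

$$|u_k(x)|\le Ck^{\gamma-1}\big(1+|e_{2k-1}|+|e_{2k}|\big)\,|\Delta_k^{-1}|.$$

As $\beta\le1-2\gamma$, we have $k^{\gamma-1}\le r_kk^{-1/2}$. Condition 2 now gives the second bound. $\square$

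*Proof of Theorem 1.* Put $b=q\beta/2$ and write $q\rho=b+3\eta$, so that $\eta>0$. Substitute $u=u_k(x)$ in (7) and take expectations. By (5), (6) and (13), for large $k$ and all $x\in D_0$,

$$\mathrm EV\big(R(x+u_k(x))\big)\le\Big(1-\frac{b+3\eta}k\Big)V(x)+\frac Ck\big(|x|^{q-1}r_k+|x|^{q-2}r_k^2+r_k^q\big).$$

By Young's inequality and (5), the last term is at most $(\eta V(x)+C'r_k^q)/k$ for some constant $C'$. The estimate $\hat\theta_{k-1}$ lies in $D_0$ and is independent of $(\Delta_k,e_{2k-1},e_{2k})$. Conditioning on it, we get

$$\mathrm EV(\hat\theta_k)\le\Big(1-\frac{b+2\eta}k\Big)\mathrm EV(\hat\theta_{k-1})+\frac{C'}{k^{1+b}}. \tag{14}$$

Let $z_k=k^b\,\mathrm EV(\hat\theta_k)$, which is finite since $V$ is bounded on $D_0$. As $(k/(k-1))^b=1+b/k+O(k^{-2})$, inequality (14) gives, for large $k$,

$$z_k\le\Big(1-\frac\eta k\Big)z_{k-1}+\frac\eta k\cdot\frac{C'}\eta\le\max\Big(z_{k-1},\frac{C'}\eta\Big).$$

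Thus $(z_k)$ is bounded, and (5) yields $\mathrm E|\hat\theta_k|^q\le Ck^{-q\beta/2}$. $\square$

For a given $q\ge2$, only the $q$-th moments of $e_1$ and $1/\Delta_{11}$ were used.

## 4 Testing the conditions

This section is not needed for the proof. It shows that none of the three hypotheses we made explicit can be omitted. The perturbations are Bernoulli throughout.

**The moments of the noise.** Let $\hat\theta_0\ne\theta^*$. For a suitable $C$ and large $k$, the event $|e_{2k-1}-e_{2k}|>Ck$ makes the proposed step longer than the diameter of $D_0$, and so forces resetting. Hence

$$\mathrm E|\hat\theta_k-\theta^*|^q\ge|\hat\theta_0-\theta^*|^q\;\mathrm P(|e_1-e_2|>Ck).$$

If the conclusion of Theorem 1 holds for every $q$, this probability decays faster than any power of $k$. Then $e_1-e_2$ has all moments, and by independence so has $e_1$. Thus the moment assumption on the noise follows from the conclusion of the theorem.

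In the next two examples $D$ is a large ball centred at $0$, $L$ is quadratic, $c=1$, and $e_1$ is uniform on $[-h/2,h/2]$. The function $Q(y)-y$ has period $h$ and mean zero, so $\mu(y)=y$. Therefore $\bar L=L$ and $\mathrm EH(k,x)=\nabla L(x)$.

**The gain.** Let $p=1$, $L(x)=x^2/2$, $D_0=[-2,2]$, $\hat\theta_0=1$ and $a<\beta/2$. Conditions 1–3 hold, and $\alpha=1>\beta/2$. The variables $\xi_k=H(k,\hat\theta_{k-1})-\hat\theta_{k-1}$ are martingale differences with $|\xi_k|\le hk^\gamma$. Put

$$\pi_k=\prod_{j\le k}\Big(1-\frac aj\Big)\asymp k^{-a},\qquad N_k=1-\sum_{j\le k}\frac{a\,\xi_j}{j\,\pi_j}.$$

Since $2a+2\gamma<1$, the variance of $N_k$ is at most $Ch^2$, with $C$ independent of $h$. For small $h$, Kolmogorov's maximal inequality shows that with probability at least $1/2$ all $N_k$ lie in $[1/2,3/2]$. On this event, by induction, there is no resetting and $\hat\theta_k=\pi_kN_k$. Hence $\mathrm E|\hat\theta_k|\ge\pi_k/4$, which is not $O(k^{-\beta/2})$.

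**The trajectory of the resetting point.** Let $p=2$, $h=1$, $\gamma\le1/6$, $a=3\gamma$, and

$$L(x)=\tfrac12x_1^2+x_2^2,\qquad D_0=\{|x_1|\le9,\ |x_1-x_2|\le1\},\qquad\hat\theta_0=(8,8).$$

The domain $D_0$ is convex, and both $\theta^*=0$ and $\hat\theta_0$ are interior points. All hypotheses of Theorem 1 hold, except that the trajectory of $\hat\theta_0$ leaves $D_0$.

Take a smooth $g\ge0$ with $g=1$ on $(-\infty,5]$ and $g(8)=0$. Near $D_0$, put $F(x)=g(x_1^2/x_2)$ for $x_1\ge2$ and $F(x)=1$ for $x_1\le2$. This function is smooth, because $x_1^2/x_2\le4$ on $D_0\cap\{x_1=2\}$. Using a cutoff, extend it to a nonnegative smooth function with compact support.

The ratio $x_1^2/x_2$ is constant along solutions of (4), so $\langle\nabla F,G\rangle=0$ on $D_0$. Also $F\circ R\le F$, since $F(\hat\theta_0)=0$. Taylor's formula therefore gives

$$\mathrm EF(\hat\theta_k)\le\mathrm EF(\hat\theta_{k-1})+Ca^2k^{-5/3},$$

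with $C$ independent of $\gamma$. For small $\gamma$ it follows that $\mathrm EF(\hat\theta_k)\le1/2$ for all $k$. Since $F(\theta^*)=1$, the estimator does not converge to $\theta^*$ even in probability.

## 5 Conclusion

Under Conditions 1–3 and the gain condition $a\alpha>\beta/2$, the rate $k^{-\beta/2}$ for all moments follows from a one-step estimate for the function (10). The weight $e^{q\rho t}$ carries the decay exponent at $\theta^*$ to the whole truncation domain, and the penalty $K\chi$ absorbs the resetting. The discontinuity of the quantizer causes no difficulty, because only the mean and the size of a single step are used.
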